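\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Error Bounds of Orthogonal and Pre-Orthogonal Greedy Algorithms from Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a signal with an absolutely summable expansion in a dictionary of a Hilbert space, Gao, Qian, Temlyakov and Cao obtained \emph{a posteriori} error bounds for the weak orthogonal and weak pre-orthogonal greedy algorithms. The standard proof sets up a nonlinear recursion for the errors and then solves it. This paper contains (i) one proof of both bounds, with unchanged hypotheses and constants, in which a single application of Bessel's inequality replaces the recursion; (ii) the resulting bound for the complete dictionary, provided that the maximal selection ranges over that dictionary, with an example showing that this proviso cannot be dropped; and (iii) a comparison with the closest earlier arguments.
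\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the convergence rates of two adaptive methods of signal decomposition in a Hilbert space. The orthogonal greedy algorithm (OGA) selects the dictionary element best correlated with the current remainder, and projects the signal onto the span of all elements selected so far. The pre-orthogonal greedy algorithm (Pre-OGA) of Qian \cite{Qian2016}, which grew out of adaptive Fourier decomposition \cite{Qian2011}, orthonormalizes each candidate against the earlier selections before comparing. The weak forms, WOGA and WPre-OGA, accept at the $k$-th step any selection within a factor $t_k$ of the best.

Suppose that the signal has a dictionary expansion whose coefficients have absolute sum at most $M$. DeVore and Temlyakov \cite{DeVore1996} proved that the error of OGA after $n-1$ steps is at most $M/\sqrt n$, and Temlyakov \cite{Temlyakov2000} treated WOGA. Gao, Qian, Temlyakov and Cao \cite{Gao2017} sharpened these \emph{a priori} bounds to \emph{a posteriori} ones, which improve when the selected elements are nearly dependent, and did likewise for WPre-OGA. These estimates are the main theoretical result of \cite{Gao2017} and form Theorem \ref{main} below. The WOGA estimate was later carried to Banach spaces \cite{Burusheva2019}, and estimates of the same kind underlie the entropy bounds for OGA in \cite{Siegel2021,Li2023}.

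In all these works the error analysis compares each remainder with the next. The comparison gives a nonlinear recursion, which is solved by a separate argument on numerical sequences. We show that neither stage is needed for Theorem \ref{main}. We run the Gram--Schmidt process with \emph{the signal placed first}, ahead of the selected elements. The selection rule forces each resulting vector to contain a large multiple of the signal. The last remainder is orthogonal to the selected elements, so it detects only this multiple. Bessel's inequality for that remainder is then the required bound.

The orthogonal vectors themselves are not new. Up to scalars they are the orthogonal residuals of Krylov subspace theory \cite{Brown1991,Cullum1996,Eiermann2001}, and an $L_p$ analogue occurs in recent work of Li and Zhang \cite{Li2026}. The contribution here is the direct proof that they permit.

Section II recalls the algorithms. Section III states and proves the bounds, and settles which selection rule the complete dictionary bound of \cite{Gao2017} requires. Section IV compares the proof with earlier ones, and Section V concludes.

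\section{The Decomposition Methods}

Let $\mathcal H$ be a real or complex Hilbert space, with inner product linear in the first variable. Let $\mathcal D$ be a dictionary, that is, a set of unit vectors with dense span, and let $t_k\in(0,1]$ for $k\geq1$.

Given $f\in\mathcal H$, each algorithm selects unit vectors $\psi_1,\psi_2,\dots$. These are normally taken from $\mathcal D$. We do not require this, so the derivatives of kernels that Pre-OGA uses at repeated parameters \cite{Qian2016} are also allowed. Put
\[
H_k=\Span\{\psi_1,\dots,\psi_k\},\qquad f_k=f-P_{H_{k-1}}f,
\]
where $H_0=\{0\}$ and $P$ denotes orthogonal projection. Thus $f_1=f$, and $f_k$ is the remainder after $k-1$ steps. It satisfies
\begin{equation}\label{rem}
f_k\perp H_{k-1},\qquad \langle f,f_k\rangle=\|f_k\|^2 .
\end{equation}
The $k$-th step is performed only if $f_k\neq0$.

For a unit vector $\psi$, write
\[
\rho_k(\psi)=\|\psi-P_{H_{k-1}}\psi\|,\qquad
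B_k^\psi=\frac{\psi-P_{H_{k-1}}\psi}{\rho_k(\psi)},
\]
with $B_k^\psi=0$ when $\rho_k(\psi)=0$, and abbreviate $B_k=B_k^{\psi_k}$. By (\ref{rem}),
\begin{equation}\label{scale}
\langle\psi,f_k\rangle=\rho_k(\psi)\langle B_k^\psi,f_k\rangle .
\end{equation}

\subsection{Orthogonal Greedy Algorithm}
WOGA selects $\psi_k$ so that
\begin{equation}\label{woga}
|\langle\psi_k,f_k\rangle|\geq t_k\sup_{\psi\in\mathcal D}|\langle\psi,f_k\rangle| .
\end{equation}
OGA is the case $t_k\equiv1$.

\subsection{Pre-Orthogonal Greedy Algorithm}
WPre-OGA selects $\psi_k$ so that
\begin{equation}\label{wpre}
|\langle B_k,f_k\rangle|\geq t_k\sup_{\psi\in\mathcal D}|\langle B_k^\psi,f_k\rangle| .
\end{equation}
Pre-OGA is the case $t_k\equiv1$.

When $f_k\ne0$, both suprema are positive, by (\ref{scale}) and the density of $\Span\mathcal D$. Hence $\psi_k\notin H_{k-1}$ under either rule, and $B_1,\dots,B_k$ is an orthonormal basis of $H_k$.

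\section{Error Bound Estimations for OGA and Pre-OGA}

For $M>0$, the class $\mathcal H(\mathcal D,M)$ consists of the signals
\begin{equation}\label{class}
f=\sum_{j=1}^\infty c_j\tilde\psi_j,\qquad
\tilde\psi_j\in\mathcal D,\qquad \sum_{j=1}^\infty|c_j|\leq M .
\end{equation}
Such a signal has $\|f\|\leq M$. Fix one expansion (\ref{class}), and for each step performed put
\[
v_k=\rho_k(\psi_k),\qquad r_k=\sup_{j\geq1}\rho_k(\tilde\psi_j).
\]
Both numbers lie in $(0,1]$, because neither $\psi_k$ nor $f$ belongs to $H_{k-1}$.

\begin{theorem}[Gao, Qian, Temlyakov and Cao \cite{Gao2017}]\label{main}
Let $f\in\mathcal H(\mathcal D,M)$ and $n\geq1$. After any $n-1$ steps of WOGA,
\begin{equation}\label{bound1}
\|f_n\|\leq M\Big(1+\sum_{k=1}^{n-1}\Big(\frac{t_k}{v_k}\Big)^2\Big)^{-1/2}.
\end{equation}
After any $n-1$ steps of WPre-OGA,
\begin{equation}\label{bound2}
\|f_n\|\leq M\Big(1+\sum_{k=1}^{n-1}\Big(\frac{t_k}{r_k}\Big)^2\Big)^{-1/2}.
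\end{equation}
\end{theorem}

Since $v_k\leq1$, (\ref{bound1}) contains the \emph{a priori} bounds of \cite{DeVore1996,Temlyakov2000} on this class. The next subsection is the whole proof.

\subsection{Estimation in $\mathcal H(\mathcal D,M)$}

Let $1\le k<n$. Put $w_k=t_k/v_k$ for WOGA and $w_k=t_k/r_k$ for WPre-OGA. By (\ref{scale}), the rules (\ref{woga}) and (\ref{wpre}) give, respectively,
\begin{align*}
t_k|\langle\tilde\psi_j,f_k\rangle|&\leq|\langle\psi_k,f_k\rangle|=v_k|\langle B_k,f_k\rangle|,\\
t_k|\langle\tilde\psi_j,f_k\rangle|&\leq t_kr_k|\langle B_k^{\tilde\psi_j},f_k\rangle|\leq r_k|\langle B_k,f_k\rangle| .
\end{align*}
Multiplying by $|c_j|$ and summing over $j$, we get in both cases
\begin{equation}\label{greedy}
w_k|\langle f,f_k\rangle|\leq M|\langle B_k,f_k\rangle| .
\end{equation}

Now take the list $f/M,B_1,\dots,B_{n-1}$, and subtract from each vector its projection onto the span of its predecessors. This gives pairwise orthogonal vectors of norm at most $1$, of the form
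\[
q_0=f/M,\qquad q_k=B_k-\alpha_kf-h_k,
\]
with $\alpha_k$ a scalar and $h_k\in H_{k-1}$.

The remainder $f_k$ lies in $\Span\{f,B_1,\dots,B_{k-1}\}$, so it is orthogonal to $q_k$. It is also orthogonal to $h_k$. Hence $\langle B_k,f_k\rangle=\alpha_k\langle f,f_k\rangle$. As $\langle f,f_k\rangle\neq0$, (\ref{greedy}) says exactly that
\begin{equation}\label{alpha}
|\alpha_k|\geq w_k/M .
\end{equation}
The remainder $f_n$ is orthogonal to $B_k$ and to $h_k$. So, by (\ref{rem}),
\begin{equation}\label{coef}
\langle q_0,f_n\rangle=\|f_n\|^2/M,\qquad
\langle q_k,f_n\rangle=-\alpha_k\|f_n\|^2 .
\end{equation}
Bessel's inequality, which holds all the more for orthogonal vectors of norm at most $1$, now gives
\begin{equation}\label{bessel}
\|f_n\|^2\geq\sum_{k=0}^{n-1}|\langle q_k,f_n\rangle|^2
\geq\frac{\|f_n\|^4}{M^2}\Big(1+\sum_{k=1}^{n-1}w_k^2\Big).
\end{equation}
If $f_n=0$ there is nothing to prove. Otherwise, division by $\|f_n\|^2$ yields (\ref{bound1}) and (\ref{bound2}). \hfill$\blacksquare$

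\begin{remark}
The same lines give slightly more. If $f_n\neq0$, no $q_k$ vanishes, by (\ref{alpha}) and (\ref{coef}), so we may normalize these vectors before using Bessel's inequality. The number $d_k=v_k\|q_k\|\leq v_k$ is the distance from $\psi_k$ to $\Span\{f,\psi_1,\dots,\psi_{k-1}\}$. For WOGA we obtain
\[
\|f_n\|\leq M\Big(\frac{M^2}{\|f\|^2}+\sum_{k=1}^{n-1}\Big(\frac{t_k}{d_k}\Big)^2\Big)^{-1/2}.
\]
\end{remark}

\subsection{Estimation in $\mathcal H(\tilde{\mathcal D},N)$}

Let $\mathcal D$ consist of smoothly parametrized normalized kernels. The complete dictionary $\tilde{\mathcal D}$ of \cite{Qian2016,Gao2017} is obtained by adjoining their normalized directional derivatives of all orders. Let $f\in\mathcal H(\tilde{\mathcal D},N)$, and suppose that each selection is maximal over the complete dictionary:
\begin{equation}\label{complete}
|\langle B_k,f_k\rangle|=\sup_{\psi\in\tilde{\mathcal D}}|\langle B_k^\psi,f_k\rangle| .
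\end{equation}
Then (\ref{bound2}) applies to the dictionary $\tilde{\mathcal D}$, with $t_k=1$ and $r_k\leq1$. It gives the remaining estimate of \cite{Gao2017},
\begin{equation}\label{bound3}
\|f_n\|\leq N/\sqrt n .
\end{equation}

\begin{remark}
The selection rule displayed with this estimate in \cite[Sec.~III-B]{Gao2017} takes the maximum over $\mathcal D$, whereas (\ref{complete}) takes it over $\tilde{\mathcal D}$. The change is needed, since (\ref{bound3}) is false under the literal reading. In the Hardy space of the unit disc, let $\mathcal D$ consist of the Szeg\H{o} kernels
\[
e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad |a|<1 .
\]
The unit vector $f(z)=z$ is the derivative of $e_a$ at $a=0$ along the real axis, so $f\in\mathcal H(\tilde{\mathcal D},1)$. However, $|\langle f,e_a\rangle|^2=|a|^2(1-|a|^2)$ has maximum $1/4$. A first step attaining this maximum leaves $\|f_2\|^2=3/4$, while (\ref{bound3}) requires $\|f_2\|^2\leq1/2$. Theorem \ref{main} is not affected.
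\end{remark}

\section{Comparison With Earlier Proofs}

\subsection{The Recursive Proof}
Inequality (\ref{greedy}) is common to our proof and that of \cite{Gao2017}, and its idea goes back to \cite{DeVore1996}. From there the standard argument has four stages. With $a_k=\|f_k\|^2$, one
\begin{enumerate}
\item derives the identity $a_{k+1}=a_k-|\langle B_k,f_k\rangle|^2$;
\item deduces the recursion $a_{k+1}\leq a_k(1-w_k^2a_k/M^2)$;
\item passes to reciprocals, and uses $(1-x)^{-1}\geq1+x$ or $a_{k+1}\le a_k$ to reach $a_{k+1}^{-1}\geq a_k^{-1}+w_k^2/M^2$;
\item concludes by induction or telescoping from $a_1\leq M^2$.
\end{enumerate}
The last two stages make up the sequence lemma \cite[Lemma~3.1]{Temlyakov2000}, which \cite{Gao2017} quotes. The most economical versions that we know are \cite[Lemma~5.1]{Burusheva2019} and the proof of \cite[Lemma~3.5]{Li2026}.

Section III-A replaces all four stages by one orthogonalization, the pairing of $q_k$ with $f_k$ and $f_n$, and Bessel's inequality. The recursive proof is already short, so the saving is more in ingredients than in lines. Consecutive errors are never compared, and even their monotonicity is not used, because the size of $f_k$ cancels in (\ref{alpha}). The form of the bound is also explained: it is a Bessel sum, with one term for each selected element and the term $1$ for the signal.

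\subsection{Related Orthogonality Arguments}
Suppose that $f_n\neq0$, and put $p_0=f$ and $p_k=-q_k/\alpha_k$. Then $p_k\in f+H_k$, and $p_k$ is what the Krylov literature calls an orthogonal, or Galerkin, residual. Since $f_n$ lies in the span of $p_0,\dots,p_{n-1}$, Parseval's identity and (\ref{coef}) give
\[
\|f_n\|^{-2}=\sum_{k=0}^{n-1}\|p_k\|^{-2}.
\]
This is the known relation between minimal and orthogonal residuals \cite{Brown1991,Cullum1996}, developed for nested subspaces of a Hilbert space by Eiermann and Ernst \cite{Eiermann2001}. In that language, our observation is that greedy selection forces $\|p_k\|\leq M/w_k$. For OGA, the set $f+H_{n-1}$ therefore contains $n$ orthogonal vectors of norm at most $M$, whose mean has norm at most $M/\sqrt n$. This parallels Maurey's sampling argument \cite{Pisier1981}, with orthogonality in place of independence.

The closest argument that we know for greedy algorithms is Li and Zhang's proof of an entropy bound in $L_p$, $2<p<\infty$ \cite[Theorem~2.4]{Li2026}, which also avoids the sequence lemma. They rescale the norming functionals of all the remainders. They then bound the consecutive differences from above by a telescoping identity, and from below by the selection rule and the Cauchy--Schwarz inequality. In a Hilbert space their functionals become a fixed multiple of $f_k/\|f_k\|^2$, and the differences are multiples of our $q_k$. The underlying geometry is thus the same. Taking the $q_k$ directly from the Gram--Schmidt process removes the rescaling, the differences and the telescoping.

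\section{Conclusion}

For signals in $\mathcal H(\mathcal D,M)$, the \emph{a posteriori} bounds of WOGA and WPre-OGA both follow from Bessel's inequality for the last remainder, once the signal is placed first in the orthogonalization. The proof covers every dictionary and every weakness sequence in $(0,1]$, keeps the constants of \cite{Gao2017}, and needs no auxiliary lemma. The bound $N/\sqrt n$ on $\mathcal H(\tilde{\mathcal D},N)$ is a special case when the selection is maximal over $\tilde{\mathcal D}$, and it can fail when the selection is maximal only over $\mathcal D$.

\begin{thebibliography}{13}

\bibitem{Qian2016}
T.~Qian, ``Two-dimensional adaptive Fourier decomposition,'' \emph{Math. Methods Appl. Sci.}, vol.~39, no.~10, pp.~2431--2448, 2016.

\bibitem{Qian2011}
T.~Qian and Y.-B. Wang, ``Adaptive Fourier series---a variation of greedy algorithm,'' \emph{Adv. Comput. Math.}, vol.~34, no.~3, pp.~279--293, 2011.

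\bibitem{DeVore1996}
R.~A. DeVore and V.~N. Temlyakov, ``Some remarks on greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~5, pp.~173--187, 1996.

\bibitem{Temlyakov2000}
V.~N. Temlyakov, ``Weak greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~12, pp.~213--227, 2000.

\bibitem{Gao2017}
Y.~Gao, T.~Qian, V.~Temlyakov, and L.-F. Cao, ``Aspects of 2D-adaptive Fourier decompositions,'' arXiv:1710.09277, 2017.

\bibitem{Burusheva2019}
L.~Burusheva and V.~Temlyakov, ``Sparse approximation of individual functions,'' arXiv:1911.02593, 2019.

\bibitem{Siegel2021}
J.~W. Siegel and J.~Xu, ``Optimal convergence rates for the orthogonal greedy algorithm,'' arXiv:2106.15000, 2021.

\bibitem{Li2023}
Y.~Li and J.~W. Siegel, ``Entropy-based convergence rates of greedy algorithms,'' arXiv:2304.13332, 2023.

\bibitem{Brown1991}
P.~N. Brown, ``A theoretical comparison of the Arnoldi and GMRES algorithms,'' \emph{SIAM J. Sci. Statist. Comput.}, vol.~12, pp.~58--78, 1991.

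\bibitem{Cullum1996}
J.~Cullum and A.~Greenbaum, ``Relations between Galerkin and norm-minimizing iterative methods for solving linear systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~17, pp.~223--247, 1996.

\bibitem{Eiermann2001}
M.~Eiermann and O.~G. Ernst, ``Geometric aspects of the theory of Krylov subspace methods,'' \emph{Acta Numerica}, vol.~10, pp.~251--312, 2001.

\bibitem{Li2026}
Y.~Li and G.~Zhang, ``Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces,'' arXiv:2612.28766, 2026.

\bibitem{Pisier1981}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole Polytechnique, Palaiseau, 1981.

\end{thebibliography}

\end{document}
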